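\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newenvironment{pr}[1]{\noindent{\bf #1:}}{\ Q.E.D.\bigskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}

\begin{document}

\title{\bf Closed forms and infinite divisibility for discrete Cauchy-type distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The discrete Cauchy distribution has an elementary characteristic function and is infinitely divisible. We study how far these two facts extend. Let $X$ be integer-valued, with $\Pr(X=k)=e^{-\theta k}f(k)$ for all large $k$, where $\theta\geq0$ and $f$ solves a linear differential equation with rational coefficients that is Fuchsian at infinity. Unless $f$ is rational, the characteristic function of $X$ satisfies no algebraic differential equation. If both tails are of this kind, it satisfies one exactly when the two functions involved are rational. For the probabilities proportional to $1/(\lambda^2+(k-\mu)^2)$, we show that infinite divisibility holds if and only if the distance of $\mu$ from the integers is at most $\mu^*(\lambda)$. This threshold is the root of an explicit equation, and it decreases from about $0.354$ to $0$.
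\end{abstract}

\section{Introduction and summary}
\label{sec.1}

Following a proposal of Cacoullos, Papadatos \cite{P} studied the integer-valued random variables (r.v.'s) whose probability mass function (p.m.f.) is proportional to $1/(\lambda^2+k^2)$, $k\in\Z$, where $\lambda>0$. His main result gives their characteristic function (ch.f.),
\begin{equation}
\label{1}
\phi_\lambda(t)=\frac{\cosh(\lambda(t-\pi))}{\cosh(\lambda\pi)},\qquad 0\leq t\leq2\pi .
\end{equation}
From (\ref{1}) and a criterion of P\'olya he deduced that these r.v.'s are infinitely divisible (i.d.). He also noted that similar formulae hold for discrete Student distributions with odd degrees of freedom, and that the even case is much harder. The odd case had appeared in spatial statistics as well, under the name of circular Mat\'ern covariances \cite{GF}.

Two questions suggest themselves.
\begin{itemize}
\item[(A)] Which densities, when restricted to the integers, produce a ch.f.\ in closed form?
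\item[(B)] If the Cauchy density is centered at an arbitrary point $\mu$ before it is restricted, is the resulting r.v.\ still i.d.?
\end{itemize}

Section \ref{sec.2} contains the formulae that follow from the classical calculus of residues. They show that every rational density has the property in (A), and they extend (\ref{1}) to arbitrary $\mu$.

The main result, Theorem \ref{theo.2} in Section \ref{sec.3}, is a converse. We take ``closed form'' to mean that the ch.f.\ satisfies some algebraic differential equation on some interval. If the right tail of the p.m.f.\ is $e^{-\theta k}f(k)$, with $\theta\geq0$ and $f$ Fuchsian at infinity (Definition \ref{def.2}), then a closed form can exist only when $f$ is rational, whatever the left tail may be. Thus (A) is settled for all real-analytic densities that are Fuchsian at infinity. These include the algebraic ones and the Pearson type IV family.

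The closest earlier results known to us exclude \emph{linear} differential equations for a power series $\sum f(k)z^k$. This was done for $f(x)=\log x$ and $f(x)=x^\alpha$, $\alpha\notin\Z$, by Flajolet, Gerhold and Salvy \cite{FGS}. It was done for all nonrational algebraic $f$, among other classes, by Bell, Gerhold, Klazar and Luca \cite{BGKL}. In the three cases just named, Theorem \ref{theo.2} excludes nonlinear equations too; see Remark \ref{rem.1}. Ostrowski \cite{O} proved that $\sum k^{-s}z^k$, as a function of both $s$ and $z$, satisfies no algebraic partial differential equation, but this does not decide the question for a fixed $s$. Our proof starts from Lindel\"of's integral \cite{L}, which is also used in \cite{FGS}. It then requires a version of H\"older's theorem \cite{H} for the equation $\Psi(t+2\pi)-\Psi(t)=g(t)$. For rational $g$ this is available in Hardouin and Singer \cite{HS}. The new step, Lemma \ref{lem.4}, treats solutions $g$ of a linear differential equation with a single finite singular point. Such a $g$ may well be entire.

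Section \ref{sec.4} answers (B) completely. By Lindner, Pan and Sato \cite[Theorem 8.1]{LPS}, a zero-free ch.f.\ of an integer-valued r.v.\ has a L\'evy--Khintchine representation with signed weights. We compute these weights and determine all their signs (Theorem \ref{theo.3}). In contrast to the continuous case, the location matters: the r.v.\ is i.d.\ if and only if the distance of $\mu$ from $\Z$ is at most a threshold $\mu^*(\lambda)$, which is strictly decreasing in $\lambda$ (Theorem \ref{theo.4}).

\section{The characteristic function in the rational case}
\label{sec.2}

By an \emph{exponential polynomial} we mean a finite linear combination of functions $t^le^{i\rho t}$, with $l\in\{0,1,\ldots\}$ and $\rho\in\C$. The following summation formula is classical; see \cite{L}.

\begin{lem}
\label{lem.1}
Let $R$ be a rational function without integer poles, such that $R(z)=O(z^{-2})$ at infinity. Then, for $0\leq t\leq2\pi$,
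\[
\sum_{k\in\Z}R(k)e^{ikt}=-2\pi i\sum_{\rho}\ \mathop{\rm Res}_{z=\rho}\ \frac{R(z)e^{izt}}{e^{2\pi iz}-1},
\]
where $\rho$ runs over the poles of $R$. The right-hand side is an exponential polynomial.
\end{lem}
\begin{pr}{Proof}
The factor $e^{izt}/(e^{2\pi iz}-1)$ is uniformly bounded on the squares with vertices $(n+\frac12)(\pm1\pm i)$. Apply the residue theorem to these squares and let $n\to\infty$.
\end{pr}

For $R(z)=1/(\lambda^2+(z-\mu)^2)$ the sum in Lemma \ref{lem.1} is
\begin{equation}
\label{2}
\frac{\pi}{\lambda}\,e^{i\mu t}\left\{\frac{e^{-\lambda t}}{1-e^{2\pi(i\mu-\lambda)}}+\frac{e^{\lambda t}}{e^{2\pi(i\mu+\lambda)}-1}\right\}.
\end{equation}
Its value at $t=0$ gives the normalizing constant in the next definition.

\begin{defi}
\label{def.1}\rm
For $\lambda>0$ and $\mu\in\R$, the \emph{shifted discrete Cauchy} p.m.f.\ is
\[
p_{\lambda,\mu}(k)=\frac{\cosh(2\pi\lambda)-\cos(2\pi\mu)}{\pi\sinh(2\pi\lambda)}\ \frac{\lambda}{\lambda^2+(k-\mu)^2},\qquad k\in\Z .
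\]
\end{defi}

We need its ch.f.\ in a form that displays the zeros. As $y$ increases, the point
\[
\sinh(\lambda(\pi+iy))=\sinh(\pi\lambda)\cos(\lambda y)+i\cosh(\pi\lambda)\sin(\lambda y)
\]
travels counterclockwise along an ellipse. Let $\pi v(y)$ be its continuous argument, with $v(0)=0$. Then
\begin{equation}
\label{3}
v'(y)=\frac{\lambda}{\pi}\,\Re\coth(\lambda(\pi+iy))=\frac{\lambda}{\pi}\ \frac{\sinh(2\pi\lambda)}{\cosh(2\pi\lambda)-\cos(2\lambda y)}>0 .
\end{equation}
Denote the inverse function of $v$ by $h=h_\lambda$. It is odd, increasing, and real-analytic jointly in $\lambda$ and its argument. Explicitly,
\begin{equation}
\label{4}
h(v)=\frac1\lambda\arctan\big(\tanh(\pi\lambda)\tan(\pi v)\big)\ \ \mbox{for } |v|<\tfrac12,
\qquad h(v+1)=h(v)+\frac{\pi}{\lambda}.
\end{equation}

\begin{theo}
\label{theo.1}
Put $\eta=h(\frac12-\mu)$. The ch.f.\ of $p_{\lambda,\mu}$ is the $2\pi$-periodic function given by
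\[
\phi_{\lambda,\mu}(t)=e^{i\mu t}\,\frac{\sinh(\lambda(\pi-t-i\eta))}{\sinh(\lambda(\pi-i\eta))},\qquad 0\leq t\leq2\pi .
\]
\end{theo}
\begin{pr}{Proof}
By (\ref{2}), both sides have the form $e^{i\mu t}(Ae^{\lambda t}+Be^{-\lambda t})$, and such a function is determined by its values at $0$ and $2\pi$. The left-hand side equals $1$ at both points. The right-hand side equals $1$ at $t=0$. Since $\sinh(\lambda(\pi\pm i\eta))$ are conjugate numbers with arguments $\pm\pi(\frac12-\mu)$, its value at $t=2\pi$ is $-e^{2\pi i\mu}e^{2\pi i(1/2-\mu)}=1$.
\end{pr}

\noindent
For $\mu=0$ we have $\lambda\eta=\pi/2$, and (\ref{1}) is recovered.

\section{The distributions that admit a closed form}
\label{sec.3}

A function $\phi$ is said to \emph{have a closed form} if, on some open interval, it is analytic and satisfies $P(t,\phi,\phi',\ldots,\phi^{(n)})=0$ for a nonzero complex polynomial $P$. Such functions are usually called differentially algebraic. They include the elementary, Bessel, hypergeometric, elliptic and theta functions, but not the gamma function \cite{H}. The property is preserved by arithmetic operations, composition, inversion, differentiation and integration.

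\begin{defi}
\label{def.2}\rm
A function $f$ on a half-line $(x_0,\infty)$ is \emph{admissible} if it solves an equation
\begin{equation}
\label{5}
f^{(n)}+r_1f^{(n-1)}+\cdots+r_nf=0
\end{equation}
with rational functions $r_j$ that vanish at infinity. It is \emph{Fuchsian at infinity} if the equation can be chosen so that $r_j(x)=O(x^{-j})$ for all $j$.
\end{defi}

\noindent
The second condition says that infinity is at worst a regular singular point of (\ref{5}). In that case the solutions grow at most polynomially in every sector at infinity; see \cite[Chapter 4]{CL}. Algebraic functions are Fuchsian at infinity, and so is $\log x$.

\begin{theo}
\label{theo.2}
Let $X$ be an integer-valued r.v.\ with ch.f.\ $\phi$. Suppose that $\Pr(X=k)=e^{-\theta k}f(k)$ for all sufficiently large $k$, where $\theta\geq0$.
\begin{itemize}
\item[{\rm (i)}] If $f$ is admissible and $\phi$ has a closed form, then $f$ is the sum of a rational function and an entire function.
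\item[{\rm (ii)}] If $f$ is Fuchsian at infinity and $\phi$ has a closed form, then $f$ is rational.
\item[{\rm (iii)}] Suppose also that $\Pr(X=-k)=e^{-\tilde\theta k}\tilde f(k)$ for all large $k$, where $\tilde\theta\geq0$, and that $f$ and $\tilde f$ are Fuchsian at infinity. Then $\phi$ has a closed form if and only if $f$ and $\tilde f$ are rational.
\end{itemize}
\end{theo}

Part (ii) and Lemma \ref{lem.1} give the following answer to question (A).

\begin{cor}
\label{cor.1}
Let $f$ be positive and real-analytic on $\R$ and Fuchsian at infinity, with $\sum_{k\in\Z}f(k)<\infty$. Let $\phi$ be the ch.f.\ of the p.m.f.\ proportional to $f(k)$. If $f$ is rational, then $\phi$ is an exponential polynomial on $[0,2\pi]$. Otherwise $\phi$ has no closed form.
\end{cor}

\begin{exam}\rm
(a) For $\lambda,\nu>0$ and $\mu,b\in\R$, the Pearson type IV density is proportional to
\[
f(x)=\big(\lambda^2+(x-\mu)^2\big)^{-(\nu+1)/2}\exp\Big(b\arctan\frac{x-\mu}{\lambda}\Big).
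\]
Here $f'/f$ is rational and $O(1/x)$, with residues $-(\nu+1\pm ib)/2$. Hence its discrete version has a closed-form ch.f.\ if and only if $b=0$ and $\nu$ is an odd integer. In particular, the difficulty noted in \cite{P} for even $\nu$ is intrinsic.

(b) A p.m.f.\ proportional to $k^{a-1}e^{-b/k-\theta k}$, $k\geq1$, with $\theta\geq0$, has a closed-form ch.f.\ if and only if $b=0$ and $a\in\Z$. This covers the Zipf law and the discrete gamma and inverse Gaussian laws.

(c) If a standard Cauchy r.v.\ is \emph{rounded} to the nearest integer, the p.m.f.\ is given by $f(x)=\pi^{-1}(\arctan(x+\frac12)-\arctan(x-\frac12))$. The derivative $f'$ is rational with simple poles. So $f$ is not rational, and it solves $f''+rf'=0$ with $r=-f''/f'=O(1/x)$. Thus rounding yields no closed form.

(d) The function $e^{-\sqrt x}$ solves $f''+f'/(2x)-f/(4x)=0$ and has a branch point. By part (i), no r.v.\ whose right tail is proportional to $e^{-\sqrt k}$ has a closed-form ch.f.
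\end{exam}

The proof of Theorem \ref{theo.2} rests on three lemmas. Let $H=\{t:\Im t<0\}$. For an admissible $f$, take $c_0>0$ larger than $x_0$ and than the moduli of all poles of the $r_j$. Then $f$ extends analytically to $\Omega=\{|z|>c_0\}\setminus(-\infty,0]$. For every $\varepsilon>0$,
\begin{equation}
\label{6}
f^{(j)}(z)=O(e^{\varepsilon|z|}),\qquad z\in\Omega,\quad 0\leq j\leq n.
\end{equation}
Indeed, the companion matrix of (\ref{5}) tends to a nilpotent matrix at infinity. In a suitable norm it is therefore smaller than $\varepsilon$ for large $|z|$, and Gronwall's inequality applies along rays.

For $c>c_0$, let $\Lambda_c$ be the boundary of the half-strip $\{\Re z<c,\ |\Im z|<c\}$, oriented clockwise. Set
\begin{equation}
\label{7}
g(t)=\int_{\Lambda_c}f(z)e^{izt}\,dz,\qquad t\in H .
\end{equation}
By (\ref{6}), $g$ is holomorphic in $H$ and does not depend on $c$.

\begin{lem}
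\label{lem.2}
Let $f$ be admissible and let $N>c_0+\frac12$ be an integer. The function $F(t)=\sum_{k\geq N}f(k)e^{ikt}$, $\Im t>0$, continues analytically through the interval $(0,2\pi)$ to all of $H$, where
\[
F(t+2\pi)-F(t)=g(t).
\]
Moreover, $g$ solves an equation
\begin{equation}
\label{8}
y^{(d)}+\sum_{j<d}a_j(t)y^{(j)}=0,\qquad a_j\in\C[1/t].
\end{equation}
\end{lem}
\begin{pr}{Proof}
Let $c=N-\frac12$, and consider
\begin{equation}
\label{9}
\int\frac{f(z)e^{izt}}{e^{2\pi iz}-1}\,dz
\end{equation}
along the line $\Re z=c$, directed downwards. For $z=x+iy$ at distance at least $\frac12$ from $\Z$, the factor multiplying $f$ is $O(e^{-x\,\Im t-\delta|y|})$, where $\delta=\min(\Re t,\,2\pi-\Re t)$. By (\ref{6}), the integral is thus holomorphic in the strip $0<\Re t<2\pi$. If $\Im t>0$, we move the line to the right and collect residues, obtaining $F(t)$. If $\Im t<0$, the same estimate lets us bend the line into $\Lambda_c$. Along $\Lambda_c$, (\ref{9}) is holomorphic in the whole of $H$. Replacing $t$ by $t+2\pi$ and subtracting cancels the denominator, which gives the difference equation.

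Next, clear the denominators in (\ref{5}) to get $\sum_{j\leq n}A_j(z)f^{(j)}=0$. Here the $A_j$ are polynomials, $d:=\deg A_n\geq1$, and $\deg A_j<d$ for $j<n$. Integration by parts in (\ref{7}) yields
\[
\sum_{j=0}^nA_j\Big(-i\frac{d}{dt}\Big)\big[(-it)^jg(t)\big]=0 .
\]
The coefficient of $g^{(d)}$ is a nonzero multiple of $t^n$, and all other coefficients are polynomials of degree at most $n$. Dividing by the leading coefficient we obtain (\ref{8}).
\end{pr}

\begin{lem}
\label{lem.3}
Let $f$ be admissible. If $g$ in {\rm (\ref{7})} is an exponential polynomial, then $f$ is the sum of a rational function and an entire function. If, in addition, $f$ is Fuchsian at infinity, then $f$ is rational.
\end{lem}
\begin{pr}{Proof}
For $|\rho|<c$, the transform (\ref{7}) of $(z-\rho)^{-l-1}$ is a nonzero multiple of $t^le^{i\rho t}$. So, after enlarging $c_0$, we can find a rational function $R$, with poles in $|z|<c_0$, such that $E=f-R$ satisfies $\int_{\Lambda_c}E(z)e^{sz}dz=0$ for all $s>0$. Define
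\[
I_c(x)=\int_{\Lambda_c}\frac{E(z)e^{z-x}}{x-z}\,dz,\qquad x\notin\Lambda_c .
\]
For $\Re x>c$, Fubini's theorem gives $I_c(x)=\int_1^\infty e^{-sx}\int_{\Lambda_c}E(z)e^{sz}\,dz\,ds=0$. Hence $I_c=0$ everywhere outside $\Lambda_c$. If $c'>c$ and $x$ lies between the two contours, Cauchy's formula shows that
\[
2\pi iE(x)=I_{c'}(x)-I_c(x)=I_{c'}(x).
\]
But $I_{c'}$ is holomorphic inside $\Lambda_{c'}$, and $c'$ is arbitrary. Thus $E$ extends to an entire function. In the Fuchsian case $E$ has polynomial growth, so it is a polynomial.
\end{pr}

The third lemma uses some standard facts on Picard--Vessiot extensions; see \cite[Chapter 1]{PS}. Consider finitely many linear differential equations over $\C(t)$ without singular points in $H$. Let $K_0$ be the field of meromorphic functions on $H$ generated by $\C(t)$, all solutions, and their derivatives. Let $G_0$ be the group of automorphisms of $K_0$ that fix $\C(t)$ and commute with differentiation. Then $G_0$, acting on the solution spaces, is a linear algebraic group, and its fixed field is $\C(t)$. If more equations are added, the new group maps onto $G_0$ by restriction. This map is a surjective morphism of algebraic groups, hence continuous and open in the Zariski topology.

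One consequence will be used twice. Let $W\subset K_0$ be a nonzero, finite-dimensional, $G_0$-invariant complex vector space, and let $w$ be the Wronskian of a basis. Each element of $G_0$ multiplies $w$ by a constant, so
\begin{equation}
\label{10}
w'/w\in\C(t).
\end{equation}

\begin{lem}
\label{lem.4}
Let $g$ be a solution in $H$ of an equation of the form {\rm (\ref{8})}. Let $\Psi$ be holomorphic in $H$, with $\Psi(t+2\pi)-\Psi(t)=g(t)$. If $\Psi$ satisfies an algebraic differential equation, then $g$ is an exponential polynomial.
\end{lem}
\begin{pr}{Proof}
We may assume that $g\neq0$. Write $(\sigma u)(t)=u(t+2\pi)$, and let $V$ be the space of solutions of (\ref{8}) in $H$. For a finite set $I\subset\Z$, let $K_I$ and $G_I$ be the field and the group associated with the spaces $\sigma^mV$, $m\in I$. The union $K$ of all the $K_I$ is a differential field, and $\sigma K=K$.

A function on $H$ will be called holomorphic at a real point $\xi$ if it extends holomorphically to a disc around $\xi$. The members of $\sigma^mV$ are holomorphic at every $\xi\neq-2\pi m$. For $u\in K_I$, call $\xi$ \emph{regular} for $u$ if $\gamma u$ is holomorphic at $\xi$ for all $\gamma$ in some dense Zariski-open subset of $G_I$. This does not depend on $I$, because the restriction maps are continuous, open and onto. Let $S(u)$ be the set of real points that are not regular for $u$. Clearly,
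\begin{equation}
\label{11}
S(u_1\pm u_2)\cup S(u_1u_2)\subset S(u_1)\cup S(u_2),\qquad S(g^{(j)})\subset\{0\}.
\end{equation}
Also, $\gamma\mapsto\sigma\gamma\sigma^{-1}$ is an isomorphism of algebraic groups from $G_I$ onto $G_{I+1}$, and $(\sigma\gamma\sigma^{-1})(\sigma u)=\sigma(\gamma u)$. Therefore
\begin{equation}
\label{12}
S(\sigma u)=S(u)-2\pi .
\end{equation}

\smallskip
\emph{Step 1: every $S(u)$ is finite.}
Write $u=a/b$, where $a$ and $b\neq0$ are polynomials in $t$, in members of the spaces $\sigma^mV$ ($m\in I$), and in their derivatives. Choose one element $\gamma_i$ from each connected component of $G_I$, and put $B=\prod_i\gamma_ib$. The span $W$ of the orbit $G_IB$ is nonzero, finite-dimensional and invariant. Let $w$ be its Wronskian.

Take $\xi\in S(u)$ with $\xi\notin-2\pi I$. All the functions $\gamma a$ and $\gamma b$ are holomorphic at $\xi$, and $(\gamma b)(\xi)$ is a polynomial in the matrix entries of $\gamma$. The components of $G_I$ are irreducible and $\xi$ is not regular, so this polynomial vanishes identically on some component. For any $\gamma$, one of the products $\gamma\gamma_i$ lies in that component, whence $(\gamma B)(\xi)=0$. Thus all members of $W$ vanish at $\xi$, and so does $w$. Hence $\xi$ is a pole of $w'/w$. By (\ref{10}), there are only finitely many such points.

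If $S(u)$ is nonempty, it now follows from (\ref{11}) and (\ref{12}) that $S(\sigma u-u)$ contains the two distinct points $\max S(u)$ and $\min S(u)-2\pi$. Consequently,
\begin{equation}
\label{13}
S(\sigma u-u)\subset\{0\}\quad\Longrightarrow\quad S(u)=S(\sigma u-u)=\emptyset .
\end{equation}
In particular, $S(u)=\emptyset$ whenever $\sigma u=u$.

\smallskip
\emph{Step 2: a linear relation.}
This step is a known argument of Kolchin--Ostrowski type; compare \cite[Proposition 3.1]{HS}. For some $n$ there is a nonzero $P\in K[Y_0,\ldots,Y_n]$ with $P(\Psi,\ldots,\Psi^{(n)})=0$. Choose one whose leading monomial, in the graded lexicographic order, is minimal, and make its leading coefficient $1$. Let $P^\sigma$ be obtained by applying $\sigma$ to the coefficients. Then $P^\sigma(Y_0+g,\ldots,Y_n+g^{(n)})$ is another relation with the same leading term. By minimality it equals $P$. Comparing the homogeneous parts of degrees $e=\deg P\geq1$ and $e-1$, we get
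\[
P_e^\sigma=P_e,\qquad \sum_jg^{(j)}\frac{\partial P_e}{\partial Y_j}=P_{e-1}-P_{e-1}^\sigma .
\]
Take the coefficient of a monomial that occurs in some $\partial P_e/\partial Y_j$, and divide by the factor of the highest derivative of $g$ that is present. This gives $l\geq0$ and $u,c_j\in K$ such that
\begin{equation}
\label{14}
g^{(l)}+\sum_{j<l}c_jg^{(j)}=\sigma u-u,\qquad \sigma c_j=c_j .
\end{equation}

\smallskip
\emph{Step 3: all conjugates of $g$ are entire.}
We have $S(c_j)=\emptyset$. So (\ref{11}) and (\ref{14}) give $S(\sigma u-u)\subset\{0\}$, and by (\ref{13}) this set is empty. Fix $I\ni0$ such that $K_I$ contains all the terms of (\ref{14}), and apply $\gamma\in G_I$ to that identity. For $\gamma$ in a dense open set, we find that $\gamma g$ solves a monic linear equation whose coefficients and right-hand side are holomorphic at $0$. Hence $\gamma g$ is holomorphic at $0$. It also solves (\ref{8}), which has no other finite singular point, so it is entire. The entire members of $V$ form a linear subspace, and thus the condition ``$\gamma g$ is entire'' is Zariski-closed. It therefore holds for all $\gamma\in G_I$.

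\smallskip
\emph{Step 4: conclusion.}
Now let $W\subset V$ be the span of $G_Ig$, of dimension $r$. Its Wronskian $w$ is entire, and it has finitely many zeros by (\ref{10}). For each $j\geq0$, Cramer's rule gives unique $b_{j0},\ldots,b_{j,r-1}\in K_I$ such that
\[
y^{(j)}=\sum_{i<r}b_{ji}\,y^{(i)}\qquad\mbox{for all } y\in W.
\]
By uniqueness the $b_{ji}$ are fixed by $G_I$, so they are rational. Moreover, each $wb_{ji}$ is entire. Thus the $b_{ji}$ have a common denominator that is independent of $j$.

On the other hand, $\C[1/t]$ is closed under differentiation. So (\ref{8}) implies that $y^{(j)}=\sum_{s<d}a_{js}y^{(s)}$ on $V$, with $a_{js}\in\C[1/t]$. Therefore $b_{ji}=\sum_{s<d}a_{js}b_{si}=O(|t|^A)$ at infinity, with an exponent $A$ independent of $j$. It follows that all the vectors $(b_{j0},\ldots,b_{j,r-1})$, $j\geq0$, lie in one finite-dimensional complex vector space. A linear dependence among them is a differential equation for $g$ with constant coefficients. Hence $g$ is an exponential polynomial.
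\end{pr}

\begin{pr}{Proof of Theorem \ref{theo.2}}
Let $p(k)=\Pr(X=k)$. Take $N$ as in Lemma \ref{lem.2}, and so large that $p(k)=e^{-\theta k}f(k)$ for $k\geq N$. Put
\[
\Phi(t)=\sum_{k<N}p(k)e^{ikt}+F(t+i\theta).
\]
The first term is holomorphic and $2\pi$-periodic in $H$, and continuous up to the real axis. Thus $\Phi$ is holomorphic in the connected open set obtained from $H$ by removing the two rays $\{\Im t=-\theta,\ \Re t\notin(0,2\pi)\}$. Since $\sum p(k)<\infty$, it extends continuously to $(0,2\pi)$, where it equals $\phi$.

Suppose that $\phi$ has a closed form on an interval $J$. By periodicity we may take $J\subset(0,2\pi)$. By the reflection principle, $\Phi$ coincides just below $J$ with the analytic extension of $\phi$. So $\Phi$ satisfies the same differential equation in its entire domain. Then $\Psi(t)=\Phi(t-i\theta)$ satisfies an algebraic differential equation in $H$, and $\Psi(t+2\pi)-\Psi(t)=g(t)$ by Lemma \ref{lem.2}. Lemmas \ref{lem.4} and \ref{lem.3} now give (i) and (ii).

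The necessity in (iii) follows by applying (ii) to $X$ and to $-X$. Conversely, let $f=A/B$ with polynomials $A,B$. Then $B(-i\,d/dt)F(t)=\sum_{k\geq N}A(k)e^{ikt}$ is a rational function of $e^{it}$. Hence $F(t+i\theta)$, which is analytic on $(0,2\pi)$, has a closed form. The same holds for the contribution of the left tail, and the remaining terms of $\phi$ form a trigonometric polynomial.
\end{pr}

\begin{rem}
\label{rem.1}\rm
The proof uses only $\sum|p(k)|<\infty$, and not the positivity of $p$. Taking $\theta=1$ and $p(k)=0$ for $k<N$, we see that for any complex-valued $f$ that is Fuchsian at infinity, the power series $\sum_{k\geq N}f(k)z^k$ is differentially algebraic if and only if $f$ is rational.
\end{rem}

\begin{rem}\rm
Some restriction on the coefficients in (\ref{5}) is necessary. The function $e^{-x^2}$ solves $f'+2xf=0$, and the ch.f.\ of the discrete normal law is a theta function. We do not know whether, in Theorem \ref{theo.2}(i), the entire summand must always be a polynomial.
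\end{rem}

\section{Infinite divisibility of the shifted family}
\label{sec.4}

If $X\sim p_{\lambda,\mu}$, then $X+1\sim p_{\lambda,\mu+1}$ and $-X\sim p_{\lambda,-\mu}$. It is therefore enough to consider $0\leq\mu\leq\frac12$. With $h$ as in (\ref{4}), define
\begin{equation}
\label{15}
M(s)=M(s;\lambda,\mu)=\int_{\mu-1/2}^{\mu+1/2}e^{-sh(v)}\,dv=\E e^{-sY},\qquad s\in\R,
\end{equation}
where $Y=h(U)$ and $U$ is uniform on $(\mu-\frac12,\mu+\frac12)$. All the L\'evy weights can be read from this single convex function.

\begin{theo}
\label{theo.3}
Let $\lambda>0$, $0\leq\mu<\frac12$ and $\eta=h(\frac12-\mu)$. Then
\[
\phi_{\lambda,\mu}(t)=\exp\Big\{\sum_{k\neq0}q_k(e^{ikt}-1)\Big\},\qquad
q_k=\frac{e^{-k\eta}\,\big(M(k)-(-1)^k\big)}{k\,(1-e^{-k\pi/\lambda})},
\]
and $\sum|q_k|<\infty$. If $\mu=0$, all $q_k$ are positive. If $\mu>0$, the equation $M(\kappa)=1$ has a unique positive root $\kappa$, and $q_k<0$ precisely for the even integers $k$ with $0<k<\kappa$.
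\end{theo}
\begin{pr}{Proof}
Put $T=\pi/\lambda$, so that $0<\eta<T$. For real $t$, the number $\sinh(\lambda(\pi-t-i\eta))$ has negative imaginary part. Its argument in $(-\pi,0)$ equals $-\pi(\frac12-\mu)$ at $t=0$ and $-\pi(\frac12+\mu)$ at $t=2\pi$. By Theorem \ref{theo.1}, $\phi_{\lambda,\mu}$ thus has a smooth logarithm $L$ on $[0,2\pi]$ with $L(0)=L(2\pi)=0$. The Fourier coefficients $q_k$ of $L$ are $O(k^{-2})$, and $L(t)=\sum_{k\neq0}q_k(e^{ikt}-1)$. We have $L'=i\mu+u$, where $u(t)=\lambda\coth(\lambda(t-\pi+i\eta))$. Integration by parts gives
\[
2\pi ik\,q_k=\int_0^{2\pi}u(t)e^{-ikt}\,dt,\qquad k\neq0 .
\]

Integrate $u(t)e^{-ikt}$ around the rectangle with successive vertices $0$, $-iT$, $2\pi-iT$, $2\pi$. The only pole inside is $\pi-i\eta$, with residue $(-1)^ke^{-k\eta}$. Since $u$ has period $iT$, the horizontal sides contribute $-(1-e^{-kT})\,2\pi ik\,q_k$. By (\ref{3}), the vertical sides contribute
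\[
2i\lambda\int_0^T\Re\coth\big(\lambda(\pi+i(y-\eta))\big)\,e^{-ky}\,dy
=2\pi i\,e^{-k\eta}\int_{-\eta}^{T-\eta}e^{-ky}v'(y)\,dy .
\]
The last integral equals $M(k)$, because $h(\mu-\frac12)=-\eta$ and $h(\mu+\frac12)=T-\eta$. The residue theorem now yields the formula for $q_k$.

The denominator $k(1-e^{-kT})$ is positive for both signs of $k$. Hence $q_k>0$ for odd $k$, while for even $k$ the sign of $q_k$ is that of $M(k)-1$. The function $M$ is strictly convex, with $M(0)=1$. Also $M(s)\to\infty$ as $s\to+\infty$, since $\Pr(Y<0)>0$. Finally, $\E Y$ vanishes at $\mu=0$, and its derivative in $\mu$ is $h(\mu+\frac12)-h(\mu-\frac12)=T$. So $M'(0)=-\mu T$. It follows that for $\mu=0$ we have $M(s)>1$ for all $s\neq0$, and for $\mu>0$ the set $\{M<1\}$ is a bounded interval $(0,\kappa)$.
\end{pr}

Thus the first weight to become negative is always $q_2$. This leads to the answer to question (B).

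\begin{theo}
\label{theo.4}
For each $\lambda>0$, the equation $M(2;\lambda,\mu)=1$ has a unique root $\mu=\mu^*(\lambda)$ in $(0,\frac12)$, and the following hold.
\begin{itemize}
\item[{\rm (i)}] For $\mu\in\R$, the p.m.f.\ $p_{\lambda,\mu}$ is i.d.\ if and only if ${\rm dist}(\mu,\Z)\leq\mu^*(\lambda)$.
\item[{\rm (ii)}] The function $\mu^*$ is real-analytic and strictly decreasing.
\item[{\rm (iii)}] As $\lambda\to0$, $\mu^*(\lambda)$ tends to the unique $\mu_0\in(0,\frac12)$ for which
\begin{equation}
\label{16}
\int_{\mu_0-1/2}^{1/2}e^{-2\pi\tan(\pi v)}\,dv=1 .
\end{equation}
As $\lambda\to\infty$,
\[
\mu^*(\lambda)=\frac{\lambda}{2\pi}\log\frac{\sinh(\pi/\lambda)}{\pi/\lambda}+O(e^{-2\pi\lambda})=\frac{\pi}{12\lambda}+O(\lambda^{-3}).
\]
\end{itemize}
\end{theo}
\begin{pr}{Proof}
Write $m(\lambda,\mu)=M(2;\lambda,\mu)$. We have
\[
\partial_\mu m=e^{-2h(\mu+1/2)}-e^{-2h(\mu-1/2)}<0 .
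\]
Moreover, $m(\lambda,0)>1$ by the preceding proof, and $m(\lambda,\frac12)<1$ because $h>0$ on $(0,1)$. This gives the existence and uniqueness of $\mu^*$. Its analyticity follows from the implicit function theorem.

(i) We may assume that $0\leq\mu\leq\frac12$. If $\mu=\frac12$, then $\eta=0$ and $\phi_{\lambda,\mu}(\pi)=0$, so the law is not i.d. Let $\mu<\frac12$. If all $q_k\geq0$, the law is compound Poisson. Conversely, if it is i.d., then $e^{L/n}$ is a $2\pi$-periodic ch.f.\ for every $n$, so its Fourier coefficients are nonnegative. Since $n(e^{L/n}-1)\to L$ uniformly, we get $q_k\geq0$ for all $k\neq0$. By Theorem \ref{theo.3}, all the weights are nonnegative exactly when $q_2\geq0$. This means $m(\lambda,\mu)\geq1$, that is, $\mu\leq\mu^*(\lambda)$.

(ii) Put $\beta=2\pi\lambda/\sinh(2\pi\lambda)\in(0,1)$. Differentiating (\ref{4}) in $\lambda$, we find that for every $v$,
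\[
\lambda\,\partial_\lambda h(v)=-\chi(h(v)),\qquad\mbox{where}\quad\chi(y)=y-\beta\,\frac{\sin(2\lambda y)}{2\lambda}.
\]
We claim that
\begin{equation}
\label{17}
2\chi(y)<(1-\beta)(e^{2y}-1),\qquad y\neq0 .
\end{equation}
For $y<0$ this follows from $\chi(y)\leq(1-\beta)y$. For $y>0$, use $\sin x\geq x-x^3/6$ and $(1-\beta)/\beta\geq(2\pi\lambda)^2/6$ to obtain
\[
\chi(y)\leq(1-\beta)y+\frac{\beta(2\lambda)^2}{6}\,y^3\leq(1-\beta)\Big(y+\frac{y^3}{\pi^2}\Big).
\]
Since $e^{2y}-1>2y+\frac43y^3$, (\ref{17}) is proved. Consequently,
\[
\lambda\,\partial_\lambda m=2\,\E\big[\chi(Y)e^{-2Y}\big]<(1-\beta)\,\E\big[1-e^{-2Y}\big]=(1-\beta)(1-m).
\]
On the curve $m=1$ both partial derivatives of $m$ are therefore negative, and $d\mu^*/d\lambda<0$.

(iii) As $\lambda\to0$, $h(v)\to\pi\tan(\pi v)$ for $|v|<\frac12$, and $h(v)\to\infty$ for $v\geq\frac12$. Fix $0<\mu\leq\frac12$. On the range of integration $h(v)\geq h(\mu-\frac12)$, which stays bounded. So $m(\lambda,\mu)$ converges to the integral in (\ref{16}), with $\mu$ in place of $\mu_0$. This limit is continuous and strictly decreasing in $\mu$, from $\infty$ to a value below $\frac12$. The first assertion follows.

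By (\ref{3}), $\lambda h'/\pi$ lies between $\tanh(\pi\lambda)$ and $\coth(\pi\lambda)$. Hence, as $\lambda\to\infty$, $h(v)=\pi v/\lambda+O(e^{-2\pi\lambda}/\lambda)$ uniformly for $|v|\leq1$. Substituting in (\ref{15}) we get, uniformly for $0\leq\mu\leq\frac12$,
\[
\log m(\lambda,\mu)=-\frac{2\pi\mu}{\lambda}+\log\frac{\sinh(\pi/\lambda)}{\pi/\lambda}+O\Big(\frac{e^{-2\pi\lambda}}{\lambda}\Big).
\]
The left-hand side vanishes at $\mu=\mu^*(\lambda)$, and the second assertion follows.
\end{pr}

\begin{rem}\rm
Numerical integration in (\ref{16}) gives $\mu_0\simeq0.354$. For a fixed center $\mu$ there are exactly three possibilities. If $\mu\in\Z$, the law is i.d.\ for every $\lambda$, which is the case found in \cite{P}. If $0<{\rm dist}(\mu,\Z)<\mu_0$, it is i.d.\ precisely for $\lambda$ up to a finite positive critical value. If ${\rm dist}(\mu,\Z)\geq\mu_0$, it is never i.d. In particular, the integers are the only centers for which infinite divisibility persists at all scales.
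\end{rem}

\end{document}
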